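# Liquid Time-constant Recurrent Neural Networks as Minimal Realizations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a liquid time-constant (LTC) recurrent neural network (RNN) can be compressed: can a system with fewer state variables produce the same output? We show that it cannot, provided that the reciprocal time-constants are linearly independent and every hidden neuron has a chemical pathway to an output. For every such network, with or without gap junctions, and almost every initial state, no smaller system built from exponentials and logarithms matches the output on any time interval. The only LTC network of equal size that does so is the network itself, up to relabelling and rescaling. One output neuron suffices, and no parameter has to be generic. We also bound the exceptional initial states. For an explicit class of networks they lie on the global attractor, and if the synapses are weak, the resting state is the only exception.

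## 1 Introduction

Continuous-time RNNs describe each neuron by an ordinary differential equation (ODE) (Funahashi and Nakamura 1993). In the LTC RNNs of Hasani et al. (2018), synapses act as conductances, so a neuron's time-constant changes with the activity of its neighbours. That work studies these networks as universal approximators and bounds their time-constants and states. Later work shows how few neurons they need in practice (Lechner et al. 2020). We ask a converse question: given an LTC network, are all of its neurons needed to produce its output?

The closest earlier result is that of Albertini and Sontag (1993), who recover a generic continuous-time RNN from its responses to all inputs. Fefferman (1994) and Vlačić and Bölcskei (2019) treat feed-forward networks through the complex poles of the sigmoid, which we also use. Defourneau and Petreczky (2019) and Gonzalez et al. (2022) obtain minimality for an input–output map from reachability and observability of an associated rational or polynomial system. Shumaylov et al. (2025) study when one trajectory determines a vector field, with the whole state observed. In our setting there is no input, only part of one trajectory is seen, and neither the dimension nor the architecture of the competing system is prescribed.

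In this paper, we state two conditions on an LTC RNN (Sec. 2) and prove that they make it a minimal realization of its own output, unique among LTC RNNs (Sec. 3). We then bound the exceptional states and the number of samples needed (Sec. 4).

## 2 Liquid Time-constant RNNs

Consider $N$ neurons, of which the first $n\ge1$ are outputs and the rest are hidden. After division by the capacitances, the model of Hasani et al. (2018) reads

$$\dot x_i=f_i(x)=g_i(V_i-x_i)+\sum_{j\ne i}w_{ij}\sigma_{ij}(x_j)(E_{ij}-x_i)+\sum_{j\ne i}\hat w_{ij}(x_j-x_i),\tag{1}$$

where $\sigma_{ij}(z)=1/(1+e^{-\gamma_{ij}(z+\mu_{ij})})$, $g_i>0$, $w_{ij},\hat w_{ij}\ge0$ and $\gamma_{ij}\ne0$. There is a chemical synapse $j\to i$ when $w_{ij}>0$, and a gap junction when $\hat w_{ij}>0$. Trajectories are analytic and exist for all real $t$.

*Time-constants –* The liquid time-constant of neuron $i$ is given by

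$$1/\tau_i(x)=g_i+\sum_jw_{ij}\sigma_{ij}(x_j)+\sum_j\hat w_{ij}.\tag{2}$$

In matrix form, $f=A-Mx$, where $A$ and $M$ depend on $x$ only through the sigmoids, $M_{ii}=1/\tau_i$, and $M_{ij}=-\hat w_{ij}$ for $j\ne i$. Put $b_{ij}=w_{ij}(\sigma_{ij}-\sigma_{ij}(-\infty))$ and $b_i=\sum_jb_{ij}(x_j)$. Then

$$M=M_0+\operatorname{diag}(b_1,\dots,b_N).\tag{3}$$

The constant matrix $M_0$ is strictly diagonally dominant, so all its principal submatrices are invertible. Our conditions are:

- **(C1)** Every hidden neuron has a directed path of chemical synapses to an output.
- **(C2)** The functions $1/\tau_1,\dots,1/\tau_N$ are linearly independent.

*Sigmoids –* We call two sigmoids *different* if their pairs $(|\gamma|,\mu)$ differ. A sigmoid has simple poles at $-\mu+(2k+1)\pi\sqrt{-1}/\gamma$, with residue $1/\gamma$. Among different sigmoids with equal $\mu$, the poles nearest to the real axis belong only to the steepest one. Hence, for coefficients in any extension of $\mathbb C$:

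- **(S)** A nontrivial linear combination of different sigmoids has a nonzero residue. In particular, for fixed $j$, a combination of the $b_{ij}$ without residues is zero.

Thus (C2) holds whenever every neuron receives a chemical synapse and the synapses leaving each neuron have different sigmoids.

*Regular states –* Let $\Lambda$ be the additive group generated by the linear forms $\lambda_{ij}=|\gamma_{ij}|x_j$ of the chemical synapses. Let $r$ be its rank and $\Lambda_{\mathbb Q}$ its rational span. We write $\Lambda=\Lambda_j\oplus\Lambda^j$, where $\Lambda_j$ involves only $x_j$ and $\Lambda^j$ only the other variables.

An *exponential polynomial* is a finite linear combination of monomials $x^ay^m$, where $y^m=e^{m(x)}$ and $m\in\Lambda$. Their fraction field $K=\mathbb C(x,y)$ is a rational function field in $N+r$ variables. It is closed under the derivative $D$ along $f$.

A state is *regular* if no nonzero exponential polynomial vanishes identically on its trajectory. Otherwise it is *exceptional*.

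## 3 Liquid time-constant RNNs are minimal realizations

In this section, we compare an LTC RNN with all *elementary systems*. These are autonomous ODEs whose right-hand sides and outputs are finite formulas in constants, state variables, arithmetic operations, $\exp$ and $\log$, defined near the trajectory considered. They include LTC RNNs and neural ODEs of any width and depth with sigmoid, tanh or softplus units.

**Theorem 1.** *Let an LTC RNN satisfy (C1) and (C2). Then almost every state is regular. Let $x(t)$ pass through a regular state, and suppose that an elementary system with $N'$ state variables has a trajectory whose outputs equal $x_1(t),\dots,x_n(t)$ on some interval. Then:*

*(a) $N'\ge N$.*

*(b) If the second system is an LTC RNN with $N'=N$, then a relabelling of its hidden neurons and a change of units $x_j=p_jx'_j+q_j$ turn its vector field into $f$. The networks have the same chemical synapses, weights $w_{ij}$, gap-junction graph and time-constants. Their synaptic parameters $\gamma,\mu,E$ agree in the new units.*

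Nothing is assumed about the parameters or initial state of the second system.

We use the method of Ax (1971), through two results of Rosenlicht (1976, Theorem 1 and Proposition 4). Let $F_0\subset F$ be fields containing $\mathbb C$, and let $\Omega_{F/F_0}$ be the space of Kähler differentials.

- **(R1)** Suppose that both are differential fields with constants $\mathbb C$, and that $z_l,h_l\in F$ satisfy $\dot h_l/h_l=\dot z_l$ for $l\le q$. Then either $\operatorname{trdeg}(F/F_0)\ge q$, or the forms $dh_l/h_l-dz_l\in\Omega_{F/F_0}$ are linearly dependent over $\mathbb C$.
- **(R2)** If $du+\sum_l a_l\,dh_l/h_l=0$ in $\Omega_{F/F_0}$, with $a_l\in\mathbb C$ linearly independent over $\mathbb Q$, then $u$ and all $h_l$ are algebraic over $F_0$.

We first prove two lemmas, both by passing to large voltages, where the liquid term $Mx$ dominates. Substitute $x=c/\epsilon$ in $K$, leaving the variables $y$ untouched. Let $\delta_jy^m=m_jy^m$ and $\delta_jc=0$, where $m_j$ is the coefficient of $x_j$ in $m$. Then

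$$D=\epsilon^{-1}D_1+D_0+\epsilon D_{-1},\qquad D_1=-\sum_j(Mc)_j\delta_j,\qquad D_0c=-Mc,\tag{4}$$

where $D_1,D_0,D_{-1}$ are derivations of $\mathbb C(c,y)$.

Call a total group order on $\Lambda_{\mathbb Q}$ *admissible* if every $\lambda_{ij}$ is positive. In such an order, the expansion of $b_{ij}$ starts with a nonzero multiple of $y^{\lambda_{ij}}$. Put $\ell=M_0c$. For $\phi$ depending only on $c$,

$$D_1(\phi y^m)=-m(\ell)\,\phi y^m+\text{higher terms},\qquad m(\ell)\ne0\ \text{ if }m\ne0.\tag{5}$$

Algebraic functions will be expanded in algebraically closed fields of Puiseux or Hahn series. Derivations extend uniquely to algebraic extensions, so they can be computed term by term.

**Lemma 1.** *Assume (C2). Let $u$ and $h_1,\dots,h_k\ne0$ be algebraic over $K$, and let $a_1,\dots,a_k\in\mathbb C$ be linearly independent over $\mathbb Q$, where $k\ge0$. If*
$$Du+\sum_la_l\,Dh_l/h_l=0,$$
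*then there are $m^{(l)}\in\Lambda_{\mathbb Q}$ such that every $h_ly^{-m^{(l)}}$ and $u+\sum_la_lm^{(l)}(x)$ lie in $\mathbb C$.*

*Proof.* Let $\mathbb F$ be the algebraic closure of $\mathbb C(c)$, and $\mathbb L$ that of $\mathbb F(y)$. A *logarithmic expression* over a field is a formal sum $G=G_*+\sum a_l\log G_l$ with $G_*,G_l$ in that field. Only its derivatives are used.

Given an admissible order, expand $\mathbb L$ in Hahn series in $y$ over $\mathbb F$. If $G_l$ has lowest term $\phi_ly^{m^{(l)}}$, then
$$G=\sum_la_l\log(\phi_ly^{m^{(l)}})+\tilde G$$
for a Hahn series $\tilde G$. Let $\kappa\in\mathbb C^N$ be the coefficient vector of $\sum a_lm^{(l)}$. If $D_1G=\beta\cdot Mc$ with $\beta\in\mathbb F^N$, then $D_1\tilde G=(\beta+\kappa)\cdot Mc$. Comparing lowest terms by Eq. 5 gives

$$\tilde G\text{ has no negative exponents},\qquad(\beta+\kappa)\cdot\ell=0,\qquad\tilde G\in\mathbb F\ \text{ if }\beta+\kappa=0.\tag{6}$$

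*Step 1: the leading term.* Expand $u$ and the $h_l$ in Puiseux series in $\epsilon$ over $\mathbb L$, and fix an admissible order. Let $m^{(l)}$ be the lowest exponent of the leading coefficient of $h_l$. Divide $h_l$ by $y^{m^{(l)}}$ and add $\sum a_lm^{(l)}(x)$ to $u$. This preserves the hypothesis and makes these lowest exponents zero.

Up to a constant multiple of $\log\epsilon$, we have
$$H=u+\sum_la_l\log h_l=\sum_\alpha H_\alpha\epsilon^\alpha.$$
Here $H_\alpha\in\mathbb L$, except that $H_0$ is a logarithmic expression. Every $H_\alpha$ has $\kappa=0$ in the fixed order. If all $dH_\alpha$ vanish, then $dH=0$, and (R2) over $\mathbb C$ proves the lemma.

Otherwise, take the least $\alpha$ with $dH_\alpha\ne0$. By Eq. 4,
$$D_1H_\alpha=0,\qquad D_1H_{\alpha+1}+D_0H_\alpha=0.$$
By the first equation and Eq. 6, $H_\alpha$ is a logarithmic expression over $\mathbb F$. Thus $dH_\alpha=\beta\cdot dc$ with $0\ne\beta\in\mathbb F^N$. For $G=H_{\alpha+1}$, the second equation and Eq. 6 give

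$$D_1G=\beta\cdot Mc,\qquad\beta\cdot\ell=0.\tag{7}$$

The entries of $\ell$ are linearly independent over $\mathbb C$. Eqs. 6 and 7 therefore show that $G$ has $\kappa=0$ in *every* admissible order.

*Step 2: residues.* Fix $j$. Expand $G$ in exponents from $\Lambda^j_{\mathbb Q}$, with coefficients algebraic over $\mathbb F(y^{\Lambda_j})$. Expanding those coefficients in turn corresponds to a lexicographic admissible order. Hence there are no negative exponents, and $\delta_lG$ has only positive exponents for $l\ne j$.

Let $G_0$ be the logarithmic expression at exponent zero. Since $b_j$ does not involve $x_j$, the part of Eq. 7 at exponent zero is

$$-\ell_j\,\delta_jG_0=\sum_i\beta_ic_ib_{ij}.\tag{8}$$

Substitute $y^m=e^{m_jz}$, so that $\delta_j=d/dz$, and expand at any point $z=p\in\mathbb C$. The residue $\rho$ of $dG_0/dz$ is a rational combination of the $a_l$, so it lies in $\mathbb C$. Let $\omega_i$ be the residue of $b_{ij}$ at $p$, and put $X=\sum_i\omega_ic_i\,\partial/\partial c_i$. Eq. 8 gives
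$$XH_\alpha=-\rho\,\ell_j.$$

Now expand $\mathbb F$ in Hahn series in the monomials $c^\nu$. The operator $X$ multiplies $c^\nu$ by $\omega\cdot\nu$ and sends $\log c^\nu$ to a constant. As $\omega_j=0$, the monomial $c_j$ does not occur in $XH_\alpha$. It does occur in $\ell_j$, so $\rho=0$. By (S), the right side of Eq. 8 is zero. Summing over $j$ and using $\beta\cdot\ell=0$, we obtain $\beta\cdot Mc=0$.

*Step 3: the time-constants.* With $k_i=\sum_j\hat w_{ij}c_j/c_i$, the last identity reads
$$\sum_i\beta_ic_i/\tau_i=\sum_i\beta_ic_ik_i.$$
The right side lies in $\mathbb F$, and the left side is nonzero by (C2). Hence $1=\sum t_i/\tau_i$ for unique $t_i\in\mathbb C$, the vector $(\beta_ic_i)$ is proportional to $(t_i)$, and $\sum t_ik_i=1$. This is impossible, because the $k_i$ contain only the nonconstant monomials $c_j/c_i$. ∎

**Lemma 2.** *Assume (C1). Then $K$ is algebraic over the field generated over $\mathbb C$ by the $D^kx_i$ with $i\le n$ and $k\ge0$.*

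*Proof.* We have $\epsilon x_i=c_i$ and $(\epsilon D)^{k+1}x_i=-D_1^k(Mc)_i+O(\epsilon)$. By the Jacobian criterion, it suffices to show that a $\mathbb C$-derivation $\xi$ of $\mathbb C(c,y)$ vanishes if it kills $c_i$ and every $D_1^k(Mc)_i$ for $i\le n$.

Choose $v\in(0,\infty)^N$ such that $m\mapsto m(v)$ is injective on $\Lambda$, and give $y^m$ the order $m(v)$. We work with series over $\mathbb C(c)$ having finitely many terms below each order. By Eq. 5, $D_1$ is bijective on series of positive order. Define such series $Z_i$ by $D_1Z_i=-c_ib_i$, and put $\eta^m=y^me^{-m(Z)}$. This is a Poincaré linearization:
$$D_1\eta^m=\nu_m\eta^m,\qquad\nu_m=-m(\ell).$$
We re-expand all series in $\eta$.

*Step 1: the exponents occurring in $Z_1,\dots,Z_n$ span $\Lambda_{\mathbb Q}$.* Otherwise, a nonzero additive map $\theta:\Lambda\to\mathbb Q$ vanishes on them. The derivation $\Theta$ with $\Theta c=0$ and $\Theta\eta^m=\theta(m)\eta^m$ commutes with $D_1$. The series $Y_i=\Theta Z_i$ vanish for $i\le n$ and satisfy

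$$D_1Y_i=-c_i\sum_{j\to i}(\delta_jb_{ij})\Big(\frac{\theta(\lambda_{ij})}{|\gamma_{ij}|}+Y_j\Big).\tag{9}$$

Call a synapse *marked* if $\theta(\lambda_{ij})\ne0$. By (C1), some output $o$ is the end of a walk whose first synapse is marked. Iterating Eq. 9 writes $Y_o$ as a sum over all such walks $j_0\to\dots\to j_k=o$. The lowest term contributed by a walk is a nonzero constant times

$$\eta^{m^{(k)}}\prod_{l=1}^k\frac{c_{j_l}}{m^{(l)}(\ell)},\tag{10}$$

where $m^{(l)}$ is the sum of the forms $\lambda$ along its first $l$ synapses. We show that the terms of least order cannot cancel.

Give $j\to i$ the length $\lambda_{ij}(v)$. Shortest paths to $o$ are unique. Indeed, two of them from the same neuron have the same exponent, so they leave the same neurons, and they do so in order of decreasing distance to $o$. A walk of least order is a marked synapse followed by a shortest path.

Suppose that two distinct walks of least order start with $j\to i$ and $j'\to i'$. Let $\pi,\pi'$ be the parts of their shortest paths before these first meet, at a neuron $k$. They leave disjoint sets of neurons, and their exponents satisfy
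$$\lambda_{ij}+m(\pi)=\lambda_{i'j'}+m(\pi').$$
Hence $\pi$ can leave only $j'$, and $\pi'$ only $j$. If $\pi'$ is empty, then $\pi$ is empty or is the synapse $j'\to i'$. The first case makes the walks equal, and the second gives $\lambda_{ij}=0$. By symmetry, neither part is empty.

The walks therefore start with $j\to j'\to k$ and $j'\to j\to k$, and no third walk has the same order. Their terms in Eq. 10 differ by the factors $c_{j'}/\ell_j$ and $c_j/\ell_{j'}$. These are not proportional, since $c_j^2$ occurs in $c_j\ell_j$ but not in $c_{j'}\ell_{j'}$. Thus $Y_o\ne0$, a contradiction.

*Step 2: $\xi=0$.* The derivation $\xi$ extends term by term to series and lowers orders by a bounded amount. It kills $D_1^kZ_i$ for $k\ge2$ and $i\le n$. Let $Z_{i,m}$ be the term of $Z_i$ with exponent $m$. For every polynomial $Q$ over $\mathbb C(c)$ with $Q(0)=Q'(0)=0$, we get
$$\sum_m\big(Q(\nu_m)\,\xi Z_{i,m}+Q'(\nu_m)\,(\xi\nu_m)Z_{i,m}\big)=0.$$
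The $\nu_m$ are distinct and nonzero. Hermite interpolation therefore isolates either part of any summand up to terms of arbitrarily high order. Hence $\xi Z_{i,m}=\xi\nu_m=0$ whenever $Z_{i,m}\ne0$.

By Step 1, $\xi\nu_m=0$ for all $m\in\Lambda$. Every hidden neuron $j$ has an outgoing synapse, so $\xi\ell_j=0$. Since $\xi c_i=0$ for the outputs and the hidden block of $M_0$ is invertible, $\xi c=0$. Then $\xi\eta^m=0$ for a spanning set of exponents, hence for all of them, and $\xi=0$. ∎

### Proof of Theorem 1

*Part 1.* Lemma 1 with $k=0$ shows that the constants of $(K,D)$ are $\mathbb C$. The $D$-Wronskian of any finite set of distinct monomials $x^ay^m$ is therefore a nonzero analytic function on $\mathbb R^N$. Every state outside these countably many null zero sets is regular.

*Part 2.* We work with meromorphic germs at an interior point of the time interval. Since $x(t)$ is regular, substitution identifies $K$ with a differential field of such germs.

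Evaluate the formulas of the second system along its trajectory $x'(t)$. List the argument of each exponential and the value of each logarithm as $z_1,z_2,\dots$, in order of evaluation. The field $K'=\mathbb C(x',z_l,e^{z_l})$ is closed under differentiation and contains the outputs. By Lemma 2, $KK'$ is algebraic over $K'$.

Let $U=\Lambda_{\mathbb Q}$ and let $U'$ be the rational span of the $z_l$, both taken modulo constants. Each pair $(z_l,e^{z_l})$ raises the transcendence degree by at most one. It raises it by zero if $z_l$ is a rational combination of its predecessors plus a constant. Thus
$$\operatorname{trdeg}K'\le N'+\dim U'.$$

Renumber so that $z_1,\dots,z_q$ is a basis of $(U+U')/U$. We claim that $\operatorname{trdeg}(KK'/K)\ge q$. If not, (R1) gives a nonzero vector of coefficients in $\mathbb C^q$ for a relation among the forms $de^{z_l}/e^{z_l}-dz_l$. Write this vector as $\sum a_l\mathbf n_l$, with the $a_l$ independent over $\mathbb Q$ and $0\ne\mathbf n_l\in\mathbb Z^q$. Put $\zeta_l=\mathbf n_l\cdot z$.

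By (R2), the germs $h_l=e^{\zeta_l}$ and $u=-\sum a_l\zeta_l$ are algebraic over $K$. They satisfy the hypothesis of Lemma 1. Hence $\zeta_1\in U$, contrary to the choice of basis. This proves the claim, and so

$$N'+\dim U'\ \ge\ \operatorname{trdeg}K'\ \ge\ N+r+q\ =\ N+\dim(U+U').\tag{11}$$

Statement (a) follows.

*Part 3.* Let the second system be an LTC RNN with $N'=N$, vector field $f'$ and exponent group $\Lambda'$. Equality holds throughout Eq. 11. Therefore $U\subset U'$, and the $x'_j$ together with the exponentials of a basis of $U'$ are algebraically independent. In particular, no nonzero exponential polynomial with exponents in $\Lambda'_{\mathbb Q}$ vanishes on $x'(t)$.

Each hidden $x_j$ has a nonzero multiple in $U$, and the outputs agree. Hence $x(t)=Px'(t)+\mathbf q$ for a real matrix $P$, which is invertible because $x(t)$ is regular. The components of $f(Px'+\mathbf q)-Pf'(x')$ are quotients of exponential polynomials with exponents in $\Lambda'_{\mathbb Q}$. They vanish on $x'(t)$, so they vanish identically.

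If $j\to i$ is a synapse, then $f_i$ has poles on complex hyperplanes $x_j=\text{const}$. All poles of $f'$ lie on hyperplanes $x'_k=\text{const}$. Thus each hidden row of $P$ has one nonzero entry, as does each output row. After relabelling, $P$ is diagonal.

Write both networks in the variables $x$. The poles of the synapse $j\to i$ determine $|\gamma_{ij}|$ and $\mu_{ij}$. Its residue $(w_{ij}/\gamma_{ij})(E_{ij}-x_i)$ then determines $E_{ij}$, $w_{ij}$ and the sign of $\gamma_{ij}$, since $w_{ij}>0$. The remaining affine terms must agree too. This gives equal time-constants and $\hat w_{ij}=\hat w'_{ij}p_i/p_j$. ∎

REMARKS. Neither condition can simply be dropped. A hidden neuron with no outgoing connection can be deleted. Two hidden neurons with no incoming connection and equal leak have affinely related voltages, so one can be eliminated.

The competitor must also be restricted, since the clock $\dot x'=1$ with an arbitrary analytic readout produces any analytic output. Applying (a) to that clock shows that, for $N\ge2$, the output of a regular trajectory has no closed form in $\exp$ and $\log$. Such formulas, as in Hasani et al. (2022), can only approximate it.

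## 4 Bounds on the exceptional states and the number of samples

In this section, we replace "almost every state" by an explicit set. We use the ranges of time-constants and states found by Hasani et al. (2018), and assume $N\ge2$ and:

- **(D1)** There are no gap junctions, the network is strongly connected, and the synapses leaving each neuron have different sigmoids.
- **(D2)** Every $E_{ij}$ equals $E_-$ or $E_+$, and $E_-<V_i<E_+$.
- **(D3)** The time-constant ranges $[\,1/(g_i+\sum_jw_{ij}),\ 1/g_i\,]$ are pairwise disjoint.

Condition (D1) implies (C1) and (C2) for any choice of outputs.

**Theorem 2.** *Under (D1)–(D3), the trajectory of an exceptional state stays in $[E_-,E_+]^N$ for all $t\in\mathbb R$. If also*
$$(E_+-E_-)\sum_jw_{ij}|\gamma_{ij}|<4g_i\quad\text{for all }i,\tag{12}$$
*then the only exceptional state is the unique equilibrium. In that case Theorem 1 applies to every nonconstant recording of any one neuron.*

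*Proof.* Let $x(t)$ lie outside the box at some time. We show that it is regular.

*Part 1: a fastest neuron.* For a small $d>0$, $f_i$ is uniformly negative on $x_i\ge E_+-d$ and uniformly positive on $x_i\le E_-+d$. As $t\to-\infty$, each neuron therefore either stays in $[E_-+d,E_+-d]$ or escapes to $\pm\infty$. At least one escapes.

An escaping neuron satisfies $\dot x_i/x_i=-1/\tau_i+o(1)$. By (D3), there is thus an escaping neuron $j$ with $x_i/x_j\to0$ for all $i\ne j$. Replacing $x$ by $-x$ if necessary, we assume $x_j\to-\infty$.

*Part 2: an algebraic arc.* Write $\partial_i=\partial/\partial x_i$, acting also on exponentials. Define the rings
$$\mathcal A=\mathbb C\big[x,\ y^{\Lambda^j},\ \sigma_{il}\ (l\ne j),\ (x_i-E_\pm)^{-1},\ f_j^{-1}\big],\qquad\mathcal R=\mathcal A\big[y^{\Lambda_j},\sigma_{ij}\big].$$
The elements of $\mathcal R$ that vanish on $x(t)$ for $t\ll0$ form a $D$-stable prime ideal $\mathfrak p$. On $\mathcal A$,
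$$D/f_j=X_0+\sum_{j\to i}b_{ij}X_i,\qquad X_i=f_j^{-1}(E_{ij}-x_i)\partial_i,$$
where $f_jX_0$ is the vector field with the sigmoids of $x_j$ frozen at $x_j=-\infty$. For a word $I$ in these indices, define $X_I$ by $X_\emptyset=\mathrm{id}$ and $X_{iI}=X_IX_i$.

Let $\mathcal B\subset\mathcal A$ be generated by the $\sigma_{il}$ with $l\ne j$, all $(x_i-E_\pm)^{-1}$, all $x_i/f_j$, and $1/f_j$. These are bounded as $t\to-\infty$. Let $\mathfrak n\subset\mathcal B$ be the ideal generated by $1/f_j$ and the $x_i/f_j$ with $i\ne j$, which tend to zero.

Each $X\in\{X_0,X_i\}$ satisfies $Xx_j\in\{0,1\}$, $Xx_l\in\mathfrak n$ for $l\ne j$, and $Xf_j/f_j\in\mathfrak n$. Checking generators gives $X\mathcal B\subset\mathfrak n$ and $X\mathfrak n\subset\mathfrak n^2$. Moreover, $\mathcal A$ is spanned over $\mathcal B$ by elements $f_j^ky^m$, whose logarithmic $X$-derivatives lie in $\mathfrak n$.

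Along some sequence $t\to-\infty$, the generators of $\mathcal B'=\mathcal B[y^{\lambda_{ij}}:j\to i]$ converge. The limit is a point of the irreducible variety defined by $\mathfrak p\cap\mathcal B'$. The ring $\mathcal R$ is obtained from $\mathcal B'$ by inverting finitely many elements outside $\mathfrak p$. Choose a curve in the variety through the limit point on which none of them vanishes identically.

A local parametrization of this curve gives a homomorphism $\alpha:\mathcal R\to\mathbb C((s))$ that kills $\mathfrak p$. It maps $\mathcal B$ into $\mathbb C[[s]]$, and maps $\mathfrak n$ and the $y^{\lambda_{ij}}$ into $s\mathbb C[[s]]$. Consequently,

$$\operatorname{ord}_s\alpha(X_IF)\to\infty\quad\text{as }|I|\to\infty,\qquad\text{for each }F\in\mathcal A.\tag{13}$$

*Part 3: iterated integrals.* The Taylor map
$$\Phi(F)=\sum_{k\ge0}\alpha\big((D/f_j)^kF\big)\,z^k/k!$$
is a ring homomorphism that kills $\mathfrak p$. It sends $y^m$ to $\alpha(y^m)e^{m_jz}$ for $m\in\Lambda_j$. Put $b_{0j}=1$. For $F\in\mathcal A$, repeated integration gives the Chen–Fliess series (Chen 1977; Fliess 1981)

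$$\Phi(F)=\sum_I\alpha(X_IF)J_I,\qquad J_\emptyset=1,\qquad J_{iI}=\int_0^z\Phi(b_{ij})J_I\,dz.\tag{14}$$

Let $\mathcal S$ be the ring of formal series over $\mathbb C[z]$ in symbols $\eta^m$, with $m$ in the monoid generated by the $\lambda_{ij}$. Set $d\eta^m/dz=m_j\eta^m$. The substitution $\eta^m\mapsto\alpha(y^m)e^{m_jz}$ converges $s$-adically on $\mathcal S[[s]]$ and commutes with $d/dz$. It is injective, because the $e^{m_jz}$ are linearly independent over $\mathbb C[z]$ and $\alpha(y^m)\ne0$.

Its image contains each $\Phi(b_{ij})$ and is closed under $\int_0^z$. We may therefore regard $J_I$ as an element of $\mathcal S[[s]]$. Its reduction $L_I$ modulo $s$ satisfies $L_\emptyset=1$ and $L_{iI}'=b_{ij}(\eta)L_I$.

We use the following theorem of Deneufchâtel et al. (2011). In a differential algebra with constants $\mathbb C$, such iterated primitives are linearly independent over a differential subfield containing the integrands, provided that no nontrivial constant combination of the integrands has a primitive in that subfield.

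We take the subfield $\mathbb C(\eta)$ of the Hahn series in $\eta$ over $\mathbb C(z)$, whose constants are $\mathbb C$. By (S), a nontrivial combination of the $b_{ij}$ and $1$ has a nonzero residue or is a nonzero constant. In neither case does it have a primitive that is rational in exponentials. Hence the $\eta^mL_I$ are linearly independent over $\mathbb C$.

Now let $P=\sum_{m\in\Lambda_j}P_my^m$ be an exponential polynomial in $\mathfrak p$, with $P_m\in\mathcal A$. After multiplication by a monomial, its exponents $m$ lie in the monoid above. Eq. 14 gives
$$\sum_{m,I}\alpha(X_IP_m)\,\eta^mJ_I=0.$$
If some coefficient were nonzero, then by Eq. 13 the lowest power of $s$ would give a finite nontrivial relation among the $\eta^mL_I$. Thus every $P_m$ belongs to
$$\mathfrak a=\{F\in\mathcal A:\ \alpha(X_IF)=0\text{ for all }I\}.$$

*Part 4: propagation.* The set $\mathfrak a$ is a proper ideal, stable under $X_0$ and the $X_i$. Since $f_j$ and $E_{ij}-x_i$ are units, it is stable under $\partial_i$ whenever $j\to i$.

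Suppose that $\mathfrak a$ is stable under $\partial_l$. Expand an exponential polynomial in $\mathfrak a$ in the monomials $x_l^ay^m$, $m\in\Lambda_l$. Applying polynomials in $\partial_l$ isolates its coefficients one at a time, so they lie in $\mathfrak a$. Hence $\mathfrak a$ is generated by exponential polynomials $F$ that do not involve $x_l$.

For such an $F$ and $l\ne j$,
$$f_jX_0F=F_0+\sum_{l\to i}\sigma_{il}(x_l)\,w_{il}(E_{il}-x_i)\,\partial_iF\ \in\ \mathfrak a,$$
where $F_0$ does not involve $x_l$. The functions $1$ and $\sigma_{il}$ are linearly independent. Clearing denominators and taking coefficients again gives $\partial_iF\in\mathfrak a$. Thus $\mathfrak a$ is stable under $\partial_i$ whenever $l\to i$.

By strong connectivity, $\mathfrak a$ is stable under every $\partial_i$. It then contains the numerical coefficients of all its exponential polynomials. Being proper, it is zero. Hence $P=0$, and $x(t)$ is regular.

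Finally, under Eq. 12 the Jacobian of $f$ has a negative, strictly dominant diagonal on the box, since $|\sigma'_{ij}|\le|\gamma_{ij}|/4$. The box is convex and forward invariant, so the flow contracts it exponentially in the maximum norm. Its unique equilibrium is then the only trajectory that remains in it for all $t\in\mathbb R$. ∎

Some separation such as (D3) is necessary: for two identical, reciprocally coupled neurons, every state with $x_1=x_2$ is exceptional.

We finish with a bound on the number of samples, by a dimension count in the manner of Sontag (2002).

**Corollary 1.** *Let $x(t)$ be as in Theorem 1. For almost every choice of $5N^2$ times in $[0,T]$, every LTC RNN with at most $N$ neurons that matches the outputs at those times is the network described in Theorem 1(b).*

*Proof.* A competitor with $N'\le N$ neurons, together with its initial state, is given by a vector $p$ of dimension $3N'+5N'(N'-1)<5N^2$. Each output error $\Delta(p,t)$ is analytic. If $\Delta(p,\cdot)\not\equiv0$, then each of its zeros is a simple zero of some $t$-derivative.

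By the implicit function theorem, the tuples $(p,t_1,\dots,t_{5N^2})$ of such zeros lie in countably many manifolds of dimension $\dim p$. Their projections to the sampling times are null. For all other sampling times, agreement at the samples forces agreement on $[0,T]$, and Theorem 1 applies. ∎

## 5 Conclusions

We proved that an LTC RNN satisfying (C1) and (C2) is a smallest elementary system producing its output, and the only LTC RNN of that size doing so. This holds for almost every initial state, and for every non-resting state in the class covered by Eq. 12. The results concern exact outputs of networks without self-synapses and give no estimate of sensitivity to noise. It remains open whether, under (D1)–(D3), a nonconstant trajectory on the global attractor can be exceptional.
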